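# On the Memory Needed to Build Coresets for Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the small coresets that regularization makes possible can be built in equally small memory. Consider the objective $\|Xx-b\|_p^p+\lambda\|x\|_q^p$, and let $S$ be its total sensitivity. For $p\ge2$ and $q\le p$, sensitivity sampling gives a coreset of $\tilde O(S)$ rows at constant accuracy. We show that deleting data points can increase the total sensitivity polynomially, but no more than polynomially, whatever the dimension. For squared loss and any norm penalty, every subset of the rows has total sensitivity $O(S^2)$. The modified lasso ($p=2$, $q=1$) attains this bound. We then show that building a coreset for the modified lasso in one pass takes $\tilde\Theta(S^2)$ rows of memory, even if the rows arrive in random order, while $\tilde O(S)$ suffices with two passes. For every $p\ge 2$, the one-pass memory is $\tilde\Theta(S^{1+p/2})$ with an $\ell_1$ penalty and $\tilde\Theta(S^{p/2})$ with an $\ell_p$ penalty. In the range $p\ge2$, $1\le q\le p$, ridge regression is the only problem for which one pass costs no polynomial factor.

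## 1 Introduction

A coreset is a reweighted subset of the data that approximates an objective function at every query. Coresets are most useful when the data is too large to store. The memory needed to find one therefore matters as much as its size.

Chhaya, Dasgupta and Shit [1] asked when regularization makes regression coresets smaller. They showed that it does not help for the lasso, and proposed the *modified lasso*
$$\|Xx-b\|_2^2+\lambda\|x\|_1^2 ,$$
for which every ridge coreset is also a coreset. They also treated $\ell_p$ regression with $\ell_p$ regularization. Their guiding observation is that a penalty lowers the total sensitivity $S$ of the data. The reduction can be large. If $X$ is an orthogonal $d\times d$ Hadamard matrix, $b=0$ and $\lambda=1$, then $S=d/2$ for ridge regression, while $S\le1$ for the modified lasso.

We ask whether the parts of a dataset inherit this saving. An algorithm that reads the data once has seen only a part at any given time, so its memory depends on the answer. For ridge regression the answer is yes, because the statistical dimension can only decrease when rows are deleted. Without a penalty, the rank bounds the total sensitivity from both sides. For other penalties neither argument applies, and we find that the saving is only partly inherited.

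### 1.1 Our Contributions

- For every $p\ge1$ and every seminorm penalty, deleting rows raises the total sensitivity from $S$ to at most $O(S^{1+\max(1,p/2)})$. For $\ell_q$ penalties we give a finer exponent, which is optimal when $q=1$ and when $q$ lies between $p$ and its conjugate $p'$.
- For $p\ge2$ and $q\le p$ we give a one-pass algorithm that outputs $\tilde O(S/\epsilon^p)$ rows. Its memory is governed by the largest total sensitivity of a prefix. It uses only convex optimization and does not need to know $S$.
- We prove matching memory lower bounds, summarized below for constant $\epsilon$. They hold even if the output may be arbitrarily large. For $q=1$ they also hold for randomly ordered rows.
- For the modified lasso, a second pass removes the quadratic loss.

| Problem | Coreset size | One-pass memory, in rows |
|---|---|---|
| Ridge regression (known) | $\tilde O(S)$ | $\tilde\Theta(S)$ |
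| Modified lasso | $\tilde O(S)$ | $\tilde\Theta(S^2)$ |
| $\ell_p$ loss, $\ell_p$ penalty, $p>2$ | $\tilde O(S)$ | $\tilde\Theta(S^{p/2})$ |
| $\ell_p$ loss, $\ell_1$ penalty, $p>2$ | $\tilde O(S)$ | $\tilde\Theta(S^{1+p/2})$ |

### 1.2 Organization of the Paper

Section 2 reviews earlier work. Section 3 fixes notation and proves the sampling bound that we use as a tool. Section 4 bounds the effect of deleting rows, and Section 5 gives the one-pass algorithm. Section 6 treats the modified lasso, and Section 7 treats $\ell_p$ regularization. Section 8 lists what remains open.

## 2 Related Work

Sensitivity sampling is due to Langberg and Schulman [2] and Feldman and Langberg [3]. Avron, Clarkson and Woodruff [4] bounded the size of ridge sketches by the statistical dimension, and [1] carried this bound over to the modified lasso. Recent offline results include sensitivity sampling for the ordinary lasso [5] and dimension-free sampling for regularized classification [6].

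Woodruff and Yasuda [7] studied unregularized $\ell_p$ sampling with $S$ as the parameter. They show that a matrix of rank $k$ has $S\ge k^{\min(1,p/2)}/2$. Together with the standard bound $S\le k^{\max(1,p/2)}$, this gives the case $\lambda=0$ of our Theorem 4.1. With a penalty, the rank is not bounded by any function of $S$, and the optimal exponent can be larger.

In a stream, ridge leverage score sampling needs memory close to the statistical dimension [8, 9]. This gives a one-pass algorithm for the modified lasso, but it keeps $\Omega(d)$ rows in the Hadamard example. For $\ell_p$ subspace embeddings measured in terms of $d$, streaming matches the offline size up to logarithms [10], and Wang, Woodruff, Xie and Zhou [11] recently removed the dependence on the stream length. In contrast, we find a polynomial gap when size is measured by total sensitivity. We know of no earlier bound on one-pass memory for the modified lasso in terms of this quantity.

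Discarding points as their sensitivity estimates fall is an idea used in [12]. Estimating scores from the current sample is analyzed for quadratic forms in [9, 13], using matrix martingales. We replace that analysis by an averaging argument that does not need a quadratic form.

Our lower bounds use DeVore's incidence matrices [14] and the familiar fact that the identity is entrywise close to a matrix of low rank; see [15]. Theorem 7.1 adapts the nearly orthogonal vectors argument of Li, Wang and Woodruff [16]. The two-pass algorithm uses a Gaussian width bound for random projections, as do Pilanci and Wainwright [17].

## 3 Notations and Preliminaries

We write $A=[X\ \ b]\in\mathbb R^{n\times d}$. Its rows are $a_i^T$, its submatrix on a set $I$ of rows is $A_I$, and its first $t$ rows form $A_t$. Zero rows are ignored. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{(2)}$. Conjugate exponents are denoted $p'$ and $q'$. Constants may depend on $p$ and $q$, and a tilde hides powers of $\log(nd/\epsilon)$. High probability means probability at least $0.99$.

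### 3.1 Coresets and Sensitivities

For a seminorm $R$, let
$$F_A(x)=\|Ax\|_p^p+R(x)^p .$$
We call $R$ an *$\ell_q$ penalty* if it is $\lambda^{1/p}$ times the $\ell_q$ norm of a fixed set of coordinates. The regression objective is the restriction of $F_A$ to $x_d=-1$, with the last coordinate unpenalized. By homogeneity and continuity, the definitions below are the same on this hyperplane as on $\mathbb R^d$.

Weights $w_i\ge0$ form an *$\epsilon$-coreset* if
$$\sum_i w_i|a_i^Tx|^p+R(x)^p\in(1\pm\epsilon)F_A(x)\quad\text{for all }x.$$
Its size is the number of nonzero weights. The *sensitivity* $s_i(A)$ is the least $s$ such that $|a_i^Tx|^p\le sF_A(x)$ for all $x$. The total sensitivity is $S(A)=\sum_i s_i(A)$. In [1] each point also carries a $1/n$ share of the penalty, which changes the total by at most one. Throughout, $S$ denotes a number with $S\ge\max(1,S(A))$.

The following sampling bound combines known techniques: covering by a mistake-bound argument [18], uniform convexity [19, 20], and chaining by the size of each coordinate [21]. We prove it because we need it with a penalty.

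**Theorem 3.1.** *Let $p\ge2$, let $R$ be an $\ell_q$ penalty with $1\le q\le p$, and let $0<\epsilon,\delta\le1/2$. For a large enough constant $C$, put*
$$\rho(\epsilon,\delta)=C\epsilon^{-p}\log^2(n/\epsilon)\left(\log^{p/2}(2d)\log(2n)+\log(1/\delta)\right).$$
*Suppose $\min(1,\rho(\epsilon,\delta)s_i(A))\le\pi_i\le1$. Independently set $w_i=1/\pi_i$ with probability $\pi_i$, and $w_i=0$ otherwise. Then $w$ is an $\epsilon$-coreset with probability at least $1-\delta$.*

*Proof.* Write $s_i=s_i(A)$, $K=\{F_A\le1\}$ and $u_i(x)=a_i^Tx/s_i^{1/p}$. Every $u\in u(K)$ satisfies $\|u\|_\infty\le1$ and $\sum_i s_i|u_i|^p\le1$.

*Nets.* We claim that for $0<t\le1$, the set $u(K)$ contains a $t$-net for the $\ell_\infty$ norm of size at most $\exp(Ht^{-p})$, where $H=O(\log^{p/2}(2d)\log(2n))$.

Let $\Phi$ be $F_A$ with $q$ replaced by $\bar q=\max(q,1+1/\ln(ed))$. Then $\Phi\le F_A\le e^p\Phi$. The $\ell_{\bar q}$ norm satisfies
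$$\Big\|\frac{x+y}2\Big\|^a+c_0\Big\|\frac{x-y}2\Big\|^a\le\frac{\|x\|^a+\|y\|^a}2,$$
with $(a,c_0)=(\bar q,1)$ if $\bar q\ge2$, and $(a,c_0)=(2,\bar q-1)$ if $\bar q\le2$ [22]. Raise this to the power $p/a\ge1$ and add the corresponding inequality for $\|Ax\|_p^p$. With $c=(\ln ed)^{-p/2}$ we get
$$\Phi\Big(\frac{x+y}2\Big)+c\,\Phi\Big(\frac{x-y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2.\tag{1}$$

Given $x\in K$, start with $x_0=0$ and $C_0=\mathbb R^d$. While there are an index $i$ and a sign with $\pm u_i(x-x_k)>t/2$, set
$$C_{k+1}=C_k\cap\{y:\pm u_i(y-x_k)\ge t/2\},$$
and let $x_{k+1}$ minimize $\Phi$ on $C_{k+1}$, with ties broken by a fixed rule. A minimizer exists because the constraints are invariant under the subspace $\{\Phi=0\}$, modulo which $\Phi^{1/p}$ is a norm.

Since $x\in C_k$, we have $\Phi(x_k)\le1$. Also $F_A(x_{k+1}-x_k)\ge(t/2)^p$, and the midpoint of $x_k$ and $x_{k+1}$ lies in $C_k$. Hence (1) gives
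$$\Phi(x_{k+1})\ge\Phi(x_k)+2c\,(t/4e)^p.$$
The process therefore stops within $O(t^{-p}/c)$ steps. Its last point is determined by the indices and signs chosen, and there are $2n$ choices per step. Taking one $x\in K$ for each last point that occurs proves the claim.

*Chaining.* Let $L=\lceil\log_2(n/\epsilon^2)\rceil$. For $u\in u(K)$, put $u^{(0)}=0$, and for $1\le k\le L$ let $u^{(k)}$ be a nearest point of the $2^{-k}$-net. Let $k_i$ be the first $k$ with $|u_i^{(k)}|\ge2^{-k}/\epsilon$, or $L$ if there is none. Define
$$\Delta_i^{(k)}=\big(|u_i^{(k)}|^p-|u_i^{(k-1)}|^p\big)\mathbf 1[k\le k_i],\qquad \hat u_i=u_i^{(k_i)}.$$
The vector $\Delta^{(k)}$ is determined by $u^{(1)},\dots,u^{(k)}$, so it takes at most $\exp(2H2^{kp})$ values.

Put $M_i=\max(|u_i^{(k)}|,|u_i^{(k-1)}|)$, so that $\sum_i s_iM_i^p\le2$. If $k\le k_i$, then $M_i\le5\cdot2^{-k}/\epsilon$ and $|\Delta_i^{(k)}|\le3p\,2^{-k}M_i^{p-1}$. Consequently
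$$\|\Delta^{(k)}\|_\infty=O(2^{-kp}\epsilon^{1-p}),\qquad \sum_i s_i(\Delta_i^{(k)})^2=O(2^{-kp}\epsilon^{2-p}).$$
Rows with $\pi_i=1$ contribute no error, and the others have $s_i/\pi_i\le1/\rho$. Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_i(w_i-1)s_i\Delta_i^{(k)}\Big|>\frac\epsilon L\Big]\le2\exp\big(-\Omega(\rho\epsilon^p2^{kp}/L^2)\big).$$
Take a union bound and sum over $k$. With probability at least $1-\delta$, every $u\in u(K)$ satisfies $|\sum_i(w_i-1)s_i|\hat u_i|^p|\le\epsilon$.

For each $i$, either $|u_i-\hat u_i|\le\epsilon|\hat u_i|$, or both $|u_i|$ and $|\hat u_i|$ are at most $2\epsilon/n$. So $\big||u_i|^p-|\hat u_i|^p\big|=O(\epsilon|u_i|^p+\epsilon/n)$. Since $(w_i+1)s_i\le2$, the error $E=|\sum_i(w_i-1)s_i|u_i|^p|$ satisfies $E\le O(\epsilon)(1+E)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

### 3.2 The Streaming Model

The rows arrive one at a time. The algorithm knows the penalty and an upper bound on $n$. At the end it must output input rows, with weights, that form a coreset.

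An algorithm uses *$M$ rows of memory* if, between arrivals, it holds at most $M$ input rows and $\tilde O(M)$ further bits. Our lower bounds on the number of bits place no restriction on how the memory is organized.

## 4 Deleting Rows in the General Form of Regularized Regression

Set $\theta=|1-2/q|$ if $R$ is an $\ell_q$ penalty with $1\le q\le\infty$. For a general seminorm, set $\theta=1$.

**Theorem 4.1.** *For every $p\ge1$ and every set $I$ of rows,*
$$S(A_I)\le C_pS^{\kappa},\qquad \kappa=\max\Big\{\frac p2,\ \frac2p,\ 1+\theta\max\Big(1,\frac p2\Big)\Big\}.$$
*In particular, $S(A_I)=O(S^2)$ for squared loss with any seminorm penalty.*

By duality, small sensitivities mean that each row is a combination of the rows with small coefficients, plus a remainder that the penalty controls. These combinations may use rows that are being deleted. The next lemma eliminates those rows.

**Lemma 4.2.** *Suppose $V=YV+Z$, where $Y$ is $n\times n$. For every $I\subseteq[n]$ there are matrices $Y'$ and $G$ such that*
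$$V_I=Y'V_I+Z_I-GZ,$$
*with $\|Y'\|_F\le2\|Y\|_F$, $\|G\|_F\le\|Y\|_F$ and $\|G\|_{(2)}\le1$.*

*Proof.* Let $J=[n]\setminus I$, and let $E_I,E_J$ consist of the corresponding columns of the identity. Let $P$ be the orthogonal projection onto the column space of $(\mathrm{Id}-Y)E_J$, and put $Q=\mathrm{Id}-P$. Multiply
$$(\mathrm{Id}-Y)(E_IV_I+E_JV_J)=Z$$
on the left by $E_I^TQ$. The term in $V_J$ vanishes, and we get the stated identity with
$$G=E_I^TP,\qquad Y'=GE_I+E_I^TQYE_I.$$
Clearly $\|G\|_{(2)}\le1$. Since $\operatorname{rank}P\le|J|$ and $QE_J=QYE_J$,
$$\|G\|_F^2=\operatorname{rank}P-\|PE_J\|_F^2\le\|QE_J\|_F^2=\|QYE_J\|_F^2\le\|Y\|_F^2.$$
The bound on $Y'$ follows. ∎

Let $R^*(z)=\sup\{|z^Tx|:R(x)\le1\}$. For a matrix $Z$ with rows $z_i^T$, let $\|Z\|_R=(\sum_iR^*(z_i)^2)^{1/2}$.

**Lemma 4.3.** *If $\|G\|_{(2)}\le1$ and $\|Z\|_R<\infty$, then $\|GZ\|_R\le\|G\|_F^\theta\|Z\|_R$.*

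*Proof.* For any seminorm, the triangle and Cauchy–Schwarz inequalities give the factor $\|G\|_F$. In the same way, $Z\mapsto GZ$ has norm at most $\|G\|_F$ on the complex spaces $\ell_2(\ell_1)$ and $\ell_2(\ell_\infty)$. On $\ell_2(\ell_2)$ its norm is at most one. The Riesz–Thorin theorem for mixed norms [23] bounds its norm on $\ell_2(\ell_{q'})$ by $\|G\|_F^\theta$. ∎

*Proof of Theorem 4.1.* Assume $I\neq\emptyset$. Write $S'=S(A_I)$, and let $s_i'=s_i(A_I)$ on $I$ and $s_i'=0$ elsewhere. As in the theory of Lewis weights, we begin with a change of density. Define a probability measure $\mu$ on $[n]$, and a function $f$ depending linearly on $x$, by
$$\mu_i=\frac12\Big(\frac{s_i(A)}{S(A)}+\frac{s_i'}{S'}\Big),\qquad f_i=\mu_i^{-1/p}a_i^Tx.$$
All $L_r$ norms below are taken with respect to $\mu$, so $\|f\|_{L_p}=\|Ax\|_p$. Put
$$\beta=2(2S)^{1/p},\qquad\alpha=\beta^{\max(1,p/2)},\qquad\tau=(2S')^{1/p}.$$

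The definition of sensitivity gives $\|f\|_\infty\le\beta\max(\|f\|_{L_p},R(x))$. For $p\le2$ we have $\|f\|_{L_p}\le\|f\|_{L_2}$. For $p>2$ we have $\|f\|_{L_p}\le\|f\|_{L_2}^{2/p}\|f\|_\infty^{1-2/p}$. In both cases it follows that
$$\|f\|_\infty\le\alpha\|f\|_{L_2}+\beta R(x).$$
Let $V$ have rows $v_i^T=\mu_i^{1/2-1/p}a_i^T$. The last inequality reads
$$|v_i^Tx|\le\sqrt{\mu_i}\,\big(\alpha\|Vx\|_2+\beta R(x)\big).$$
Apply the Hahn–Banach theorem to the functional $(Vx,x)\mapsto v_i^Tx$. It yields $v_i=V^Ty_i+z_i$ with $\|y_i\|_2\le\alpha\sqrt{\mu_i}$ and $R^*(z_i)\le\beta\sqrt{\mu_i}$. Thus $V=YV+Z$ with $\|Y\|_F\le\alpha$ and $\|Z\|_R\le\beta$.

Now let $x$ range over $\{F_{A_I}\le1\}$. For $i\in I$, the supremum of $|f_i|$ is
$$h_i=(s_i'/\mu_i)^{1/p}\le\tau.$$
Set $h_i=0$ outside $I$, and let $\gamma$ be the supremum of $\|V_Ix\|_2=\|f\mathbf 1_I\|_{L_2}$. Apply the identity of Lemma 4.2 to $x$, take the supremum in each row, and then take the Euclidean norm over the rows. With Lemma 4.3, this gives
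$$\|h\|_{L_2}\le\gamma\|Y'\|_F+\|Z\|_R+\|GZ\|_R\le2\alpha\gamma+2\alpha^\theta\beta.\tag{2}$$

We have $\|h\|_{L_p}^p=\tau^p/2$ and $\|h\|_\infty\le\tau$. Hence $\|h\|_{L_2}\ge\tau/2$: use monotonicity of norms if $p\le2$, and $h_i^p\le\tau^{p-2}h_i^2$ if $p>2$. Similarly, $\|f\mathbf 1_I\|_{L_p}\le1$ and $\|f\mathbf 1_I\|_\infty\le\tau$. So $\gamma\le1$ if $p\ge2$, and $\gamma\le\tau^{1-p/2}$ if $p<2$.

By (2), either $\tau\le8\alpha^\theta\beta$ or $\tau\le8\alpha\gamma$. The first case gives $S'=O(S^{1+\theta\max(1,p/2)})$. The second gives $S'=O(S^{p/2})$ if $p\ge2$, and $S'=O(S^{2/p})$ if $p<2$. ∎

## 5 Coresets in One Pass

**Theorem 5.1.** *Let $p\ge2$, let $R$ be an $\ell_q$ penalty with $1\le q\le p$, and let $\epsilon\le1/4$. There is a one-pass algorithm that, with high probability, outputs an $\epsilon$-coreset of size $\tilde O(S/\epsilon^p)$ and uses*
$$\tilde O\Big(\epsilon^{-p}\big(1+\max_tS(A_t)\big)\Big)\le\tilde O(S^\kappa/\epsilon^p)$$
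*rows of memory.*

The algorithm estimates sensitivities from its own sample, so the sampling rates depend on earlier coin tosses. We handle this by averaging independent samples at six consecutive rates. A bounded error in the rate changes at most two of the six terms, and so errors do not accumulate.

**The algorithm.** Let $\rho=\rho(\epsilon,10^{-4}/n)$, and let $\pi(k)=\min(1,\rho2^{-k})$ for $k\in\mathbb Z$. Each row $i$ receives a uniform variable $U_i\in[0,1]$. For each $k$ it also receives a variable $W_{i,k}$, equal to $1/\pi(k)$ with probability $\pi(k)$ and to zero otherwise. All these variables are independent. The row has a *level* $\nu_i$, initially $-\infty$. When $a_t$ arrives:

1. Form
$$\hat F_t(x)=R(x)^p+|a_t^Tx|^p+\sum_{\text{stored }i<t}w_i|a_i^Tx|^p,\qquad w_i=\frac16\sum_{k=\nu_i-5}^{\nu_i}W_{i,k}.$$
2. Store $a_t$. For each stored row, compute $\hat s_i=2/\min\{\hat F_t(x):a_i^Tx=1\}$, and replace $\nu_i$ by $\max(\nu_i,\lfloor\log_2(1/\hat s_i)\rfloor)$.
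3. Discard row $i$ if $U_i>\pi(\nu_i)$ and $W_{i,k}=0$ for all $k\ge\nu_i-5$.

At the end, output each row with $U_i\le\pi(\nu_i)$, with weight $1/\pi(\nu_i)$.

*Proof of Theorem 5.1.* For the analysis, continue to update the levels of discarded rows. Levels only increase, so a discarded row keeps $w_i=0$ and keeps meeting the discard condition. The execution is therefore unchanged, and all levels are functions of the variables $W$ alone.

Let $k_{i,t}=\lfloor\log_2(1/s_i(A_t))\rfloor$. This number is deterministic and nondecreasing in $t$. For each $t$ and each $o\in\{0,\dots,7\}$, Theorem 3.1 applies to
$$F_{t,o}(x)=R(x)^p+\sum_{i\le t}W_{i,k_{i,t}-o}|a_i^Tx|^p.$$
With probability at least $0.999$, all these functions satisfy $F_{t,o}\in(1\pm\frac14)F_{A_t}$. On this event we show by induction that, after step $t$,
$$k_{i,t}-2\le\nu_i\le k_{i,t}\quad\text{for all }i\le t.\tag{3}$$

Suppose (3) holds at time $t\ge0$. The window $[\nu_i-5,\nu_i]$ contains $[k_{i,t}-5,k_{i,t}-2]$ and lies in $[k_{i,t}-7,k_{i,t}]$. Therefore
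$$\frac12F_{A_t}\le\frac16\sum_{o=2}^5F_{t,o}\le R(x)^p+\sum_{i\le t}w_i|a_i^Tx|^p\le\frac16\sum_{o=0}^7F_{t,o}\le\frac53F_{A_t}.$$
Adding the next row gives $\frac12F_{A_{t+1}}\le\hat F_{t+1}\le\frac53F_{A_{t+1}}$. Hence
$$\tfrac65s_i(A_{t+1})\le\hat s_i\le4s_i(A_{t+1}).$$
The proposed level thus lies in $[k_{i,t+1}-2,k_{i,t+1}]$. The old level is at most $k_{i,t+1}$, so (3) holds at time $t+1$. The argument also tolerates underestimating $\hat s_i$ by a factor of $6/5$, so the convex programs need only be solved approximately.

By (3), row $i$ is stored at time $t$ only if $U_i\le\pi(k_{i,t}-2)$, or $W_{i,k}\ne0$ for some $k\ge k_{i,t}-7$. These events are independent over $i$, and each has probability $O(\rho s_i(A_t))$. By a Chernoff bound and a union bound, with probability $0.999$ only $O(\rho S(A_t)+\log 2n)$ rows are stored at each time $t$. Theorem 4.1 bounds $S(A_t)$.

With the same probability, no $k>\log_2(10^4\rho n)$ has $W_{i,k}\ne0$ or $U_i\le\pi(k)$ for any $i$. So the level and the relevant coin tosses of a stored row take $\tilde O(1)$ bits.

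Finally, condition on variables $W$ for which (3) holds. The output is an independent sample with probabilities between $\min(1,\rho s_i(A))$ and $8\rho s_i(A)$. Theorem 3.1 gives the coreset property, and Markov's inequality gives the size. ∎

For the modified lasso the memory is $\tilde O(S^2/\epsilon^2)$. Its sensitivities are at most the ridge sensitivities, so up to logarithms the memory also never exceeds the bound given by the statistical dimension.

## 6 The Modified Lasso

We now show that the square is necessary. The construction works for all $p\ge2$ and $1\le q<2$, with exponent
$$\omega=\frac{1+p/2}{1+p/q'}>1.$$
For $q=1$ we have $\omega=1+p/2=\kappa$, which is $2$ for the modified lasso. In all lower bounds $b=0$, and we omit its column. We take $\lambda=1$ unless stated otherwise. Other values follow by scaling the data.

**Theorem 6.1.** *For every large $S$ there is $d=\Theta(S^\omega)$ with the following property. Suppose a one-pass algorithm outputs a $1/3$-coreset, of any size, with probability at least $2/3$ on all inputs with $d$ columns and total sensitivity at most $S$. Then it uses $\Omega(S^\omega d)$ bits. This holds already for inputs with $O(d)$ rows and $O(\log d)$-bit entries, so $\tilde\Omega(S^\omega)$ rows of memory are needed.*

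*Proof.* Let $N$ be a prime, $m=N^2$, $r<N$ and $D\le N^{r+1}$. Choose $D$ distinct polynomials of degree at most $r$ over $\mathbb F_N$. Let the columns $B^1,\dots,B^D$ of $B\in\{0,1\}^{m\times D}$ be the indicators of their graphs. Each column has $N$ ones, and two columns share at most $r$.

Let $B_{-j}$ be $B$ with column $j$ set to zero. For $i\ne j$, expanding $(B^i)^TB_{-j}x$ gives
$$N|x_i|\le\|NB_{-j}x\|_\infty+r\|x\|_1.\tag{4}$$

The variables are $(x,y)\in\mathbb R^D\times\mathbb R^D$. The stream has two parts.

- First come $D$ *item rows* $(e_i,\ t_i/(ND))$. The *tags* $t_i\in\{0,1\}^D$ are independent and uniform.
- Then come the $m$ *cover rows* of $(NB_{-j},\ 0)$, for an independent uniform $j\in[D]$.

By (4) and Hölder's inequality, every $i\ne j$ satisfies
$$\Big|x_i+\frac{t_i^Ty}{ND}\Big|\le\frac{\|NB_{-j}x\|_\infty+r\|x\|_1+\|y\|_\infty}{N}\le\frac{(r+2)D^{1/q'}}N\,F_A(x,y)^{1/p}.\tag{5}$$
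Take $r=\lceil p\rceil+1$ and $D=\lfloor N^{2\omega}\rfloor$. Every sensitivity is at most one, so
$$S(A)\le m+1+(r+2)^pD^{1+p/q'}N^{-p}=O(N^2).$$
We can therefore choose $N=\Theta(\sqrt S)$ with $S(A)\le S$.

At the query $(e_j,0)$, item $j$ contributes one, the penalty contributes one, and all other rows vanish. So every $1/3$-coreset contains item $j$, and it reveals $t_j$.

Fix the coins of the algorithm, and suppose its state $\sigma$ after the item rows has at most $D^2/1000$ bits. Call $i$ *remembered* if $t_i$ can be guessed from $\sigma$ with probability at least $1/4$. By Fano's inequality, a remembered tag has mutual information at least $D/4-1\ge D/10$ with $\sigma$. The tags are independent, so these mutual informations sum to at most $D^2/1000$. Hence at most $D/100$ indices are remembered.

The index $j$ is independent of the tags, so the algorithm succeeds with probability at most $1/100+1/4<2/3$. It therefore needs $\Omega(D^2)=\Omega(S^\omega d)$ bits. ∎

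One might hope to bound the memory by a polynomial in the size of the best coreset. The same construction rules this out.

**Corollary 6.2.** *Fix $p\ge2$, $q=1$ and $0<\epsilon\le1/3$. For infinitely many $d$ there is a family of inputs, each with an $\epsilon$-coreset of $O_\epsilon(\log^2d)$ rows, on which one-pass coreset construction needs $\Omega(d^2)$ bits.*

*Proof.* Take $r=\lfloor\epsilon N\rfloor-2$ and $D=N^{r+1}$. By (5), each item $i\ne j$ has absolute value at most $\epsilon F_A^{1/p}$ at every query. These absolute values sum to at most $\|x\|_1+\|y\|_1\le F_A^{1/p}$. So these items contribute at most $\epsilon^{p-1}F_A$ in total. The remaining $N^2+1=O_\epsilon(\log^2d)$ rows form an $\epsilon$-coreset. The memory argument is unchanged. ∎

### 6.1 Randomly Ordered Rows

**Theorem 6.3.** *Theorem 6.1 holds for rows arriving in uniformly random order, with $S^\omega$ replaced by $(S/\log S)^\omega$. The success probability is taken over the order as well.*

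*Proof.* We hide $j$ by additive secret sharing of the cover rows. Keep $r$ and $D$ as in Theorem 6.1, and put
$$k=\lceil\log_2(1000m)\rceil,\qquad T=1000mk^2N,\qquad\Lambda=\lceil2p\rceil mkT.$$
For each row $c^T$ of $NB_{-j}$, draw $\xi_1,\dots,\xi_{k-1}$ independently and uniformly from $[T]^D$, and set $\xi_0=0$ and $\xi_k=kc$. Introduce new penalized variables $z_1,\dots,z_{k-1}$ for this row, and set $z_0=z_k=0$. Replace the row by the $k$ *pieces*
$$(\xi_h-\xi_{h-1})^Tx+\Lambda(z_h-z_{h-1}),\qquad1\le h\le k.$$
The average of the pieces is $c^Tx$, so (5) still holds. Hence $S(A)=O(N^2\log N)$, and we may take $N^2=\Theta(S/\log S)$. The numbers of rows and columns remain $O(D)$, because $\omega>1$.

Consider the query $x=e_j$, $y=0$, $z_h=-(\xi_h)_j/\Lambda$. Since $c_j=0$, all pieces vanish. The penalty is at most $(1+1/(2p))^p<2$, and item $j$ contributes one. So every $1/3$-coreset again contains item $j$.

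Generate the order by independent uniform arrival times in $[0,1]$. Call a row *early* if it arrives before time $1/2$, and *late* otherwise. Let $\Theta$ consist of all arrival times and all early pieces.

Except with probability $m2^{-k}\le0.001$, every cover row has a late piece, say piece $h_0$. Its early pieces are then functions of the vectors $\xi_h$ for $h<h_0$ and $\xi_h-kc$ for $h_0\le h<k$. Replacing $B_{-j}$ by $B$ shifts at most $mk$ uniform coordinates of these vectors, each by at most $kN$. This changes their law by at most $mk^2N/T=0.001$ in total variation. So the law of $(\Theta,j)$ is within $0.002$ of a law with the same arrival times in which $j$ is uniform and independent of $\Theta$.

Fix the coins, and suppose the memory is at most $D^2/1000$ bits. For each value of $\Theta$, the state at time $1/2$ is a function of the early tags. As before, at most $D/100$ of them are remembered. So item $j$ is early and not remembered with probability at least $0.5-0.01-0.002=0.488$.

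Given $(\Theta,j)$, the early tags are uniform and independent of the late rows. The algorithm therefore fails with probability at least $\frac34\cdot0.488>\frac13$. ∎

### 6.2 Two Passes

**Theorem 6.4.** *Let $p=2$ and $1\le q\le2$, and suppose $S$ is given. With high probability, an $\epsilon$-coreset of size $\tilde O(S/\epsilon^2)$ can be built in two passes while storing $\tilde O(S/\epsilon^2)$ vectors of $\mathbb R^d$.*

*Proof.* We have $|a_i^Tx|\le\sqrt{s_i(A)}\,(\|Ax\|_2+R(x))$. As in Section 4, this gives $A=YA+Z$ with $\|Y\|_F\le\sqrt S$ and $\|Z\|_R\le\sqrt S$. Since $q'\ge2$, the type-2 constant of $\ell_{q'}^d$ is $O(\sqrt{\log2d})$. So for a standard Gaussian vector $g$,
$$\mathbb E\sup_{F_A(x)\le1}|g^TAx|\le\mathbb E\|Y^Tg\|_2+\mathbb E\,R^*(Z^Tg)=O(\sqrt{S\log2d}).$$
Let $\Pi$ have $k$ rows of independent $N(0,1/k)$ entries. The matrix deviation inequality [24] states that every bounded set $\mathcal T$ satisfies
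$$\mathbb E\sup_{v\in\mathcal T}\big|\|\Pi v\|_2-\|v\|_2\big|\le\frac C{\sqrt k}\,\mathbb E\sup_{v\in\mathcal T}|g^Tv|.$$
Thus $k=O(S\log2d)$ gives $F_{\Pi A}\in(1\pm\frac12)F_A$ with probability $0.999$. Compute $\Pi A$ in the first pass. In the second pass, use it to estimate each $s_i(A)$ within a constant factor, and sample as in Theorem 3.1. ∎

With $k=O(S\epsilon^{-2}\log2d)$, the sketch $\Pi A$ itself approximates the objective after one pass. The quadratic cost in Theorem 6.1 is therefore the cost of returning actual data points.

## 7 The $\ell_p$ Regression with $\ell_p$ Regularization

For $p\ge2$ and $p'\le q\le p$, we have $\theta\le1-2/p$, so $\kappa=p/2$. This exponent is also necessary.

**Theorem 7.1.** *Let $p\ge2$ and $q\ge1$. A one-pass algorithm that outputs a $1/3$-coreset with probability at least $2/3$ on all inputs of total sensitivity at most $S$ needs $\tilde\Omega(S^{p/2})$ rows of memory.*

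*Proof.* Take $B$ from Section 6, with $r=\lceil p\rceil+1$ and $D=\lfloor(N/r)^p/8\rfloor$. Let $d=m$ and $\lambda=1/8$. For a set $J\subseteq[D]$, the stream begins with the matrix $M$ whose rows are $(B^i)^T$ for $i\in J$. For an index $j\in[D]$, it continues with the $m$ rows of
$$D\big(N\,\mathrm{Id}-B^j(B^j)^T\big).$$

Suppose $F_A(x)\le1$, and write $x=\zeta B^j+x^\perp$ with $x^\perp$ orthogonal to $B^j$. The last $m$ rows give $\|x^\perp\|_\infty\le1/(DN)$. Hence $|(B^i)^Tx^\perp|\le1/D$ for every $i$. It follows that $\|Mx^\perp\|_p\le1$ and $|\zeta|\,\|MB^j\|_p\le2$. So for $i\in J$, with the convention $0/0=0$,
$$s_i(A)^{1/p}\le\frac{2|(B^i)^TB^j|}{\|MB^j\|_p}+\frac1D.$$
Thus $S(A)\le m+3^p$, and we may take $N=\Theta(\sqrt S)$.

If $j\in J$, then $F_A(B^j)\ge N^p$. Otherwise $F_A(B^j)\le Dr^p+N^p/8\le N^p/4$. A $1/3$-coreset distinguishes these cases. So the state after reading $M$ solves the one-way indexing problem on $D$ bits, which requires $\Omega(D)$ bits [25]. Each stored row can be named with $O(\log D)$ bits. Hence the memory is $\tilde\Omega(D)=\tilde\Omega(S^{p/2})$ rows. ∎

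Theorems 5.1, 6.1 and 7.1 together give the following.

**Corollary 7.2.** *Fix $p\ge2$ and $0<\epsilon\le1/3$. The worst-case one-pass memory is $\tilde\Theta(S^{1+p/2})$ rows if $q=1$, and $\tilde\Theta(S^{p/2})$ rows if $p'\le q\le p$. For $1\le q\le p$, it is $\tilde O(S)$ if and only if $p=q=2$.*

### 7.1 Regularized Least Absolute Deviation and Other $p<2$

For $p<2$, even offline coresets can need about $S^{2/p}$ rows [7], so we have not used $S$ to measure memory in that range. The deletion bound is still sharp there.

**Theorem 7.3.** *For every $p\ge1$, the exponent $\kappa$ of Theorem 4.1 is optimal if $q=1$ or if $q$ lies between $p$ and $p'$. In particular, the optimal exponent for regularized least absolute deviation ($p=q=1$) is $2$.*

*Proof.* Let $p\ge2$. For $q=1$, keep only the item rows of Theorem 6.1. Each then has sensitivity at least $1/2$, and there are $\Omega(S^{1+p/2})$ of them. For $p'\le q\le p$, keep only the matrix $M$ of Theorem 7.1, with $J=[D]$. The query $B^i$ shows that each of its $\Omega(S^{p/2})$ rows has sensitivity at least $4/5$.

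Let $p<2$, and let $\Gamma$ have the $2^m$ rows $2^{-m/p}\sigma^T$ for $\sigma\in\{\pm1\}^m$. Khintchine's inequality gives $\|\Gamma v\|_p\ge\|v\|_2/\sqrt2$. Since $|\sigma^Tv|\le\sqrt m\|v\|_2$, a block of rows of the form $\Gamma M'$ contributes at most $(2m)^{p/2}$ to the total sensitivity of any matrix containing it.

For any $q$, stack $\mathrm{Id}_m$ on $m\Gamma$. Each identity row has sensitivity $O(m^{-p})$, so the total is $O(m^{p/2})$. The identity alone has total sensitivity at least $m/2$. This gives the exponent $2/p$, which equals $\kappa$ when $p\le q\le p'$.

For $q=1$, stack $\mathrm{Id}_D$ on $N\Gamma B$, with $m=N^2$, $r=3$ and $D=\lfloor N^{2p}\rfloor$. Inequality (4) holds for all $i$ with $B$ in place of $B_{-j}$. So each identity row has sensitivity $O(N^{-p})$, and the total is $O(N^p)$. The identity alone has total sensitivity at least $D/2$. This gives the exponent $2=\kappa$. ∎

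## 8 Conclusion and Discussion

The reduction in sensitivity that a penalty provides passes to subsets of the data with a polynomial loss that does not depend on the dimension. We found the optimal exponent for the modified lasso and for $\ell_p$ regression with $\ell_p$ regularization. For $p\ge2$, the same exponent determines the memory needed to build a coreset for these problems in one pass.

Three questions remain. First, our exponents do not match for $1<q<\min(p,p')$. With squared loss, both the deletion exponent and the memory exponent lie between $2q/(3q-2)$ and $2/q$. Second, our lower bounds are for constant accuracy, and we have not determined the dependence of the memory on $\epsilon$. Third, the two-pass algorithm relies on squared loss. We do not know how many passes are needed to reach memory $\tilde O(S)$ when $p>2$.

## References

1. R. Chhaya, A. Dasgupta, S. Shit. On coresets for regularized regression. ICML, 2020.
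2. M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
3. D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.
4. H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM, 2017.
5. Y. Zou, J. Huang, J. Wang, Q. Feng. On coreset for LASSO regression problem with sensitivity sampling. ICLR, 2026.
6. M. Alishahi, A. Munteanu, S. Omlor, J. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.
7. D. Woodruff, T. Yasuda. Sharper bounds for $\ell_p$ sensitivity sampling. ICML, 2023.
8. M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
9. D. Calandriello, A. Lazaric, M. Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS, 2017.
10. D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.
11. L. Wang, D. Woodruff, S. Xie, S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.
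12. V. Braverman, D. Feldman, H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.
13. R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA, 2017.
14. R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.
15. N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput., 2009.
16. Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput., 2021.
17. M. Pilanci, M. Wainwright. Randomized sketches of convex programs with sharp guarantees. IEEE Trans. Inform. Theory, 2015.
18. T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
19. O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. Adv. Math., 2007.
20. E. Kosov. Marcinkiewicz-type discretization of $L^p$-norms under the Nikolskii-type inequality assumption. J. Math. Anal. Appl., 2021.
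21. I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
22. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
23. A. Benedek, R. Panzone. The spaces $L^P$, with mixed norm. Duke Math. J., 1961.
24. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
25. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.
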